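# Near-optimal iteration complexity of an empirical Fisher natural gradient method for every batch size under a kurtosis condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—We analyze a natural gradient method that accumulates mini-batch empirical Fisher matrices, each scaled by a loss estimate that is accurate within a factor of two. Let $m$ be the output dimension, $r$ the rank of the Jacobian, $b\ge1$ the batch size, and $K$ a bound on the kurtosis of the residuals. For zero-residual linear least squares, with a suitable step size and regularization, the expected number of iterations is $O(K(m+r/b))$ times one logarithm. The accuracy and the condition number occur only inside that logarithm. We prove a matching lower bound $K(m+r/b)/25$, for $K\ge3$ and $r\ge mK$, for all methods that move in the span of the sampled per-example gradients. For smooth nonlinear models with strongly convex losses, zero residual and a local error bound, a restarted version converges linearly with high probability from nearby starting points, at a rate independent of the conditioning of the Jacobian. For convex linear models with nonzero residual, a Bernstein-type condition yields a sublinear bound with the same factor $m+r/b$. None of the results requires the empirical Fisher matrix to approximate the Fisher matrix.**

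***Index Terms*—Empirical Fisher information matrix, natural gradient method, mini-batch, iteration complexity, local error bound**

## I. Introduction

The problem studied in this paper is

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1N\sum_{i=1}^N\ell_i(\theta),\qquad \ell_i(\theta)=L(y_i,f(x_i,\theta))\ge0, \tag{1}$$

where $f(x_i,\cdot):\mathbb R^n\to\mathbb R^m$ is a model with $m$ outputs and $L(y_i,\cdot)$ is a convex loss. The natural gradient method (NGM) [1], [2] preconditions the gradient by the Fisher information matrix (FIM). Many implementations use the empirical FIM (EFIM) instead. This is the average of $\nabla\ell_i\nabla\ell_i^\top$ over a mini-batch, and it needs no derivatives beyond the per-example gradients.

Wu, Hu, Zhang and Wen [3] explain the popularity of the NGM by such gradient-only constructions, and they prove local quadratic convergence at zero-residual solutions under an error bound. Their local analysis, however, takes the preconditioner to have the generalized Gauss-Newton (GGN) form. It also requires the sampling error of this matrix to be of the order of the squared residual, which in general drives the batch to the full data set. Their result therefore leaves open whether per-example gradients on a batch of fixed size can overcome ill-conditioning, and at what cost. We answer this question under a kurtosis condition.

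### A. Literature review

Preconditioning by gradient outer products goes back at least to [4]. Running averages of such products are used in [5], [6], and a large-scale EFIM method is developed in [7]. Kunstner, Balles and Hennig [8] argue that the EFIM does not in general capture second-order information. It tends to zero at interpolating solutions and can be far from the FIM under misspecification. They suggest adaptation to gradient noise as the reason for its practical success. A rescaled EFIM is proposed in [9], with convergence proofs for the full-batch continuous-time flow under a full-rank assumption.

Other fast rates use more than loss gradients. The full-batch NGM converges linearly when the Jacobian is stable and has full row rank [10]. Goldshlager, Hu and Lin [11] treat every batch size by using rows of the model Jacobian drawn by squared volume sampling, and their rate depends on the spectrum of the Jacobian. The variance-reduced Newton methods of [12], [13] attain condition-number-free local rates from Hessian estimates and periodic full gradients. Asymptotic results for streaming Newton methods are given in [14].

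The closest technique is the online Newton step of Hazan, Agarwal and Kale [15], which is related to Shor's space dilation [16]. We use its potential function and a variant of the Bernstein condition of [17]. The elliptical potential lemma behind that analysis costs a factor equal to the rank $r$, whatever the batch size. Our main technical step reduces this factor to $m+r/b$. Its proof uses a matrix barrier in the spirit of [18]–[20].

### B. Contribution

Write $\nu=m+r/b$, and let $K$ be the kurtosis bound of Section II. Algorithms 1 and 2 use one batch of $b$ per-example gradients and a factor-two estimate of $h$ in each iteration.

- **Global complexity.** For linear models with convex losses that satisfy a Bernstein-type condition with constant $H$, Theorem 1 bounds the expected sum of the relative optimality gaps by $O(H\nu)$ times a logarithm, when the parameters are chosen suitably. For zero-residual least squares, $H=2K$ and the same bound holds for the expected number of iterations.
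- **Local linear convergence.** For smooth nonlinear models with strongly convex losses, zero residual and a local error bound, Theorem 2 gives $O(K\nu\log(1/\epsilon))$ expected iterations on an event of high probability. The implied constant depends only on the curvature ratio of $L$, although the neighborhood depends on the conditioning. The rate is linear rather than quadratic, but the batch size is fixed and arbitrary.
- **Optimality.** For $K\ge3$ and $r\ge mK$, Theorem 3 gives a least-squares problem on which every method moving in the span of the sampled per-example gradients needs $K\nu/25$ expected iterations. Thus $K\nu$ is the complexity of this class on zero-residual least squares, up to the logarithm. In the worst case, a larger batch gives a linear speedup until $b\approx r/m$ and little afterwards.

The benefit of the EFIM is not limited to noise adaptation. Proposition 3 gives a noiseless problem on which the full-batch method needs $O(\log n)$ iterations to halve the loss, while methods in the span of the full gradients need $n$.

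**Notation.** We write $\operatorname{av}_i c_i=\frac1N\sum_{i=1}^Nc_i$ and reserve $\mathbb E$ for the randomness of the algorithm. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_M^2=u^\top Mu$. A batch of size $b<\infty$ consists of $b$ indices drawn independently and uniformly from $\{1,\dots,N\}$. The value $b=\infty$ denotes the full batch, for which $\nu=m$. The average over a batch $\mathcal B$, with multiplicity, is $\operatorname{av}_{i\in\mathcal B}$.

**Organization.** Section II compares the two Fisher matrices and introduces the kurtosis condition. Sections III and IV contain the global and local analyses. The lower bounds are in Section V.

## II. Relations between the FIM and the EFIM

### A. The two matrices

Let $J_i(\theta)\in\mathbb R^{m\times n}$ be the Jacobian of $f(x_i,\cdot)$, and let $J(\theta)$ be the matrix obtained by stacking the $J_i(\theta)$. Let $G_i$ and $H_i$ be the gradient and Hessian of $L(y_i,\cdot)$ at $f(x_i,\theta)$. Then $\nabla\ell_i=J_i^\top G_i$. The GGN matrix and the EFIM are

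$$F(\theta)=\operatorname{av}_iJ_i^\top H_iJ_i,\qquad \bar F(\theta)=\operatorname{av}_i\nabla\ell_i\nabla\ell_i^\top=\operatorname{av}_iJ_i^\top G_iG_i^\top J_i.$$

For exponential families in their natural parameters, $F$ is the FIM [2].

The local theory for $F$ does not carry over to $\bar F$. Take $N=1$ and $h(\theta)=\theta^2/2$. With the EFIM and the regularization $|\theta|$ of [3, Algorithm 2], the step is $-\theta/(\theta^2+|\theta|)$. Its length tends to $1$ as $\theta\to0$.

Rescaling does not make the two matrices comparable either. Let $x_i$ run through $\{\pm1\}^2$ and let $\ell_i=(x_i^\top\theta)^2/2$. Then $F=I$, but $\bar F(\theta)$ is singular whenever $\theta_1=\theta_2$.

The property that we use is that all gradients of example $i$ lie in the range of $J_i^\top$. This subspace has dimension at most $m$, and it is fixed when the model is linear.

### B. The kurtosis condition

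For $K\ge1$, consider the inequalities

$$\operatorname{av}_i\|J_id\|^4\le K\big(\operatorname{av}_i\|J_id\|^2\big)^2\quad\text{for all }d\in\mathbb R^n, \tag{2}$$

$$\operatorname{av}_i\ell_i(\theta)^2\le K\,h(\theta)^2. \tag{3}$$

For zero-residual linear least squares, (2) is equivalent to (3) holding for all $\theta$. Both are invariant under invertible linear changes of $\theta$, so they place no restriction on the condition number.

Inequality (2) holds with $K=3$ if the entries of $J_i$ are linear forms in a uniformly distributed sign vector. It holds with $K=9^p$ if they are polynomials of degree at most $p$ in such a vector, by Bonami's lemma [21] and Minkowski's inequality. It always holds with $K=N$, and this value cannot be improved when $J$ has full row rank.

## III. Global convergence of an accumulated EFIM method

### A. The algorithm

The method adds up the EFIMs of all past batches, each divided by the squared loss estimate at the point where it was formed.

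---

**Algorithm 1** An accumulated EFIM method.

**Input:** $\theta_0$, a batch size $b$, and constants $\lambda,\eta,\epsilon>0$. Set $M_{-1}=\lambda I$.

For $k=0,1,\dots$:

1. Obtain $s_k$ with $h(\theta_k)\le s_k\le2h(\theta_k)$. If $s_k\le\epsilon$, return $(\theta_k,s_k)$.
2. Draw a fresh batch $\mathcal B_k$ and compute
$$g_k=\operatorname{av}_{i\in\mathcal B_k}\nabla\ell_i(\theta_k),\qquad \bar F_k=\operatorname{av}_{i\in\mathcal B_k}\nabla\ell_i(\theta_k)\nabla\ell_i(\theta_k)^\top.$$
3. Set $M_k=M_{k-1}+\bar F_k/s_k^2$ and $\theta_{k+1}=\theta_k-\eta M_k^{-1}g_k/s_k$.

---

Let $T\le\infty$ be the index at which the algorithm returns. Let $\mathcal F_k$ be the $\sigma$-algebra generated by everything up to and including $s_k$. The batch $\mathcal B_k$ is independent of $\mathcal F_k$.

**Remark 1.** The theorems assume that step 1 always succeeds. Under (3), it can be implemented with failure probability $\delta_k$ by the median of means. By Chebyshev's inequality, the mean of $\lceil36K\rceil$ sampled losses lies in $[2h/3,4h/3]$ with probability at least $3/4$. Take $s_k$ to be $3/2$ times the median of $\lceil8\log(1/\delta_k)\rceil$ such means, and apply Hoeffding's inequality. With probability at least $1-\sum_k\delta_k$, this run coincides with the run in which every failed estimate is replaced by $h(\theta_k)$. The theorems apply to the latter run.

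### B. Global convergence

**Assumption 1.** *The function $h$ has a minimizer $\theta^*$ with value $h^*$, and the following hold.*

*(a) Each $f(x_i,\cdot)$ is affine, $\operatorname{rank}J\le r$, and each $L(y_i,\cdot)$ is convex and differentiable. There is $\beta>0$ such that $\|\nabla\ell_i(\theta)\|^2\le\beta\ell_i(\theta)$ for all $i$ and $\theta$.*

*(b) There is $H>0$ such that, for all $\theta$ and $e=\theta-\theta^*$,*

$$e^\top\bar F(\theta)e\le H\,h(\theta)\,\nabla h(\theta)^\top e. \tag{4}$$

If $L\ge0$ and $\nabla_z^2L\preceq\alpha_2I$, then $\|G_i\|^2\le2\alpha_2\ell_i$, so one can take $\beta=2\alpha_2\max_i\|J_i\|^2$. Condition (4) is the Bernstein condition of [17] with a constant proportional to the current loss. It bounds the EFIM from above in one direction and imposes no lower bound. It holds in the following two standard settings, neither of which requires a well-specified model.

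**Proposition 1.** *Let $f$ be affine in $\theta$, let (2) hold, and let $\theta^*$ minimize $h$.*

*(i) If $L\ge0$, $0\prec\alpha_1I\preceq\nabla_z^2L\preceq\alpha_2I$, and (3) holds for all $\theta$, then (4) holds with $H=2K\alpha_2/\alpha_1$.*

*(ii) If $\ell_i(\theta)=\log(1+e^{-y_ix_i^\top\theta})$ with $y_i=\pm1$ and $\max_i|x_i^\top\theta^*|\le R$, then (4) holds with $H=32Ke^{2R}$.*

*Proof.* (i) By the Cauchy–Schwarz inequality, (2) and (3),

$$e^\top\bar Fe\le2\alpha_2\operatorname{av}_i\ell_i\|J_ie\|^2\le2\alpha_2K\,h\operatorname{av}_i\|J_ie\|^2.$$

Since $\nabla h(\theta^*)=0$, we also have $\nabla h^\top e\ge\alpha_1\operatorname{av}_i\|J_ie\|^2$.

(ii) Put $\phi(z)=\log(1+\exp(-z))$, $v_i=y_ix_i^\top(\theta-\theta^*)$, and

$$t^2=\operatorname{av}_iv_i^2,\qquad q=\operatorname{av}_i\frac{v_i^2}{1+|v_i|},\qquad c=\frac{\exp(-R)}4.$$

We have $\phi''(y_ix_i^\top\theta^*+u)\ge c\exp(-|u|)$. Integrate this once and twice, and use $\nabla h(\theta^*)=0$ and $1-\exp(-u)\ge u/(1+u)$ for $u\ge0$. This gives $\nabla h^\top e\ge cq$ and $h-h^*\ge cq/2$. As $h^*\ge\phi(R)\ge2c$, it follows that $h\,\nabla h^\top e\ge c^2q(4+q)/2$.

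By the Cauchy–Schwarz inequality and (2),

$$t^4\le q\operatorname{av}_iv_i^2(1+|v_i|)\le q(t^2+\sqrt Kt^3).$$

Hence $t^2\le q+(Kq^2+t^2)/2$, and so $t^2\le Kq(4+q)$. Finally, $e^\top\bar Fe\le t^2$ because $|\phi'|\le1$. □

The convergence proof has two parts. We first bound the sum of the squared step lengths in the norms defined by $M_k$. We then insert this bound into the potential argument of [15].

**Lemma 1.** *Let $Q,Q_i\succ0$ and $X\succeq0$.*

*(i) $\|\operatorname{av}_iu_i\|^2_{(\operatorname{av}_iQ_i)^{-1}}\le\operatorname{av}_i\|u_i\|^2_{Q_i^{-1}}$.*

*(ii) $\|u\|^2_{(Q+uu^\top)^{-1}}\le\log(1+\|u\|^2_{Q^{-1}})=\log\det(Q+uu^\top)-\log\det Q$.*

*(iii) If $P$ is the orthogonal projector onto $U^\perp$ and $\dim U\le q$, then $\log\det(I+X)\le q\log(1+\operatorname{tr}X)+\operatorname{tr}(PX)$.*

*(iv) If $\mu\ge0$, $c_1,c_2,c_3\ge0$ and $\mu\le c_1+c_2\log(1+c_3\mu)$, then $\mu\le2c_1+2c_2\log(1+2c_2c_3)$.*

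*Proof.* Part (i) follows from $\|u\|_{Q^{-1}}^2=\max_d(2u^\top d-d^\top Qd)$. In (ii), the left side equals $z/(1+z)$ with $z=\|u\|^2_{Q^{-1}}$, and the identity is the matrix determinant lemma. For (iii), Fischer's inequality bounds $\det(I+X)$ by the product of the determinants of its diagonal blocks on $U$ and $U^\perp$. These are at most $(1+\operatorname{tr}X)^q$ and $\exp\operatorname{tr}(PX)$. For (iv) with $c_2>0$, use $1+c_3\mu\le(1+2c_2c_3)(1+\mu/(2c_2))$. □

The next lemma is the main tool. It needs no moment, incoherence or eigenvalue assumption.

**Lemma 2.** *Let $U_1,\dots,U_N$ be fixed subspaces of dimension at most $m$ whose sum has dimension at most $r$. For $0\le k<\bar k$, let $a_{k,1},\dots,a_{k,N}$ be bounded $\mathcal F_k$-measurable vectors. Let $\mathcal B_k$ be a batch of size $b$ that is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. Put*

$$\bar a_k=\operatorname{av}_{i\in\mathcal B_k}a_{k,i},\qquad M_k=\lambda I+\sum_{j\le k}\operatorname{av}_{i\in\mathcal B_j}a_{j,i}a_{j,i}^\top,$$

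$$A=\mathbb E\sum_k\operatorname{av}_i\|a_{k,i}\|^2,\qquad A^\perp=\mathbb E\sum_k\operatorname{av}_i\operatorname{dist}(a_{k,i},U_i)^2.$$

*Then*

$$\mathbb E\sum_{k<\bar k}\|\bar a_k\|^2_{M_k^{-1}}\le10\Big(m+\frac rb\Big)\log\Big(1+\frac A\lambda\Big)+\frac{20A^\perp}\lambda. \tag{5}$$

*Proof.* Define

$$\Gamma_1=\mathbb E\operatorname{av}_i\log\det\Big(I+\frac1\lambda\sum_ka_{k,i}a_{k,i}^\top\Big),\qquad\Gamma_2=\mathbb E\log\det(M_{\bar k-1}/\lambda).$$

Apply Lemma 1(iii) with $U=U_i$ for $\Gamma_1$ and with $U=\sum_iU_i$ for $\Gamma_2$. Jensen's inequality and the unbiasedness of the batches give

$$\Gamma_1\le m\log(1+A/\lambda)+A^\perp/\lambda,\qquad\Gamma_2\le r\log(1+A/\lambda)+A^\perp/\lambda.$$

It suffices to bound the left side of (5) by $10\Gamma_1+10\Gamma_2/b$.

*Step 1: averages over all the data.* For arbitrary, possibly random, weights $\pi_{k,i}\in[0,1]$, put

$$p_k=\operatorname{av}_i\pi_{k,i}a_{k,i},\qquad Q_{k,i}=\lambda I+\sum_{j\le k}\pi_{j,i}a_{j,i}a_{j,i}^\top,\qquad Q_k=\operatorname{av}_iQ_{k,i}.$$

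By Lemma 1(i), the inequality $\pi_{k,i}^2\le\pi_{k,i}$, and Lemma 1(ii),

$$\|p_k\|^2_{Q_k^{-1}}\le\operatorname{av}_i\pi_{k,i}\|a_{k,i}\|^2_{Q_{k,i}^{-1}}\le\operatorname{av}_i\big(\log\det Q_{k,i}-\log\det Q_{k-1,i}\big).$$

This holds for every realization. Summing over $k$ yields

$$\mathbb E\sum_k\|p_k\|^2_{Q_k^{-1}}\le\Gamma_1. \tag{6}$$

For $b=\infty$, the choice $\pi_{k,i}=1$ proves the lemma. From now on, let $b<\infty$.

*Step 2: a lower barrier.* Number the individual draws consecutively by $t=1,\dots,b\bar k$, and call the drawn index $i_t$. Write $t\in k$ if draw $t$ belongs to $\mathcal B_k$. Let $\mathbb E_t$ be the expectation conditioned on everything before $i_t$ is drawn. For $t\in k$, put

$$v_{t,i}=a_{k,i}/\sqrt b,\qquad v_t=v_{t,i_t},\qquad M^{(t)}=\lambda I+\sum_{s\le t}v_sv_s^\top.$$

Thus $M^{(t)}=M_k$ at the last draw of $\mathcal B_k$. Starting from $Z_0=\lambda I$, define

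$$\omega_{t,i}=\|v_{t,i}\|^2_{Z_{t-1}^{-1}},\qquad\chi_{t,i}=1_{\{\omega_{t,i}\le1\}},$$

$$C_t=\operatorname{av}_i\chi_{t,i}v_{t,i}v_{t,i}^\top,\qquad Z_t=Z_{t-1}-\tfrac14C_t+v_tv_t^\top.$$

The quantities $\omega_{t,i}$, $\chi_{t,i}$ and $C_t$ are determined before draw $t$. If $\omega_{t,i}\le1$, then $v_{t,i}v_{t,i}^\top\preceq Z_{t-1}$. Hence $C_t\preceq Z_{t-1}$ and $Z_t\succeq\frac34Z_{t-1}\succ0$, so the recursion is well defined. By construction,

$$M^{(t)}=Z_t+\tfrac14\sum_{s\le t}C_s. \tag{7}$$

The eigenvalues of $Z_{t-1}^{-1}C_t$ lie in $[0,1]$, and $\log(1-z/4)\ge-z\log(4/3)$ on this interval. Therefore

$$\log\det\big(Z_{t-1}-\tfrac14C_t\big)-\log\det Z_{t-1}\ge-\log(4/3)\operatorname{av}_i\chi_{t,i}\omega_{t,i}.$$

Adding $v_tv_t^\top$ then raises the log-determinant by at least $\log(1+\omega_{t,i_t})\ge(\log2)\min\{\omega_{t,i_t},1\}$. Put

$$q_t=\operatorname{av}_i\min\{\omega_{t,i},1\}=\operatorname{av}_i\chi_{t,i}\omega_{t,i}+\operatorname{av}_i(1-\chi_{t,i}).$$

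We have shown that

$$\mathbb E_t\log\det Z_t-\log\det Z_{t-1}\ge\log(3/2)\,q_t\ge\tfrac25q_t.$$

Since $Z_t\preceq M^{(t)}$ by (7), summation gives

$$\mathbb E\sum_tq_t\le\tfrac52\Gamma_2. \tag{8}$$

*Step 3: splitting the batch average.* In Step 1, choose $\pi_{k,i}=\frac1b\sum_{t\in k}\chi_{t,i}$. Then $Q_k$ equals $\lambda I$ plus the sum of the $C_t$ over the batches $0,\dots,k$. By (7) and $M_k\succeq\lambda I$, we get $Q_k\preceq5M_k$. Hence (6) gives

$$\mathbb E\sum_k\|p_k\|^2_{M_k^{-1}}\le5\Gamma_1. \tag{9}$$

We have $\bar a_k=p_k+(u_k+w_k)/\sqrt b$, where

$$u_k=\sum_{t\in k}(1-\chi_{t,i_t})v_t,\qquad w_k=\sum_{t\in k}\xi_t,\qquad\xi_t=\chi_{t,i_t}v_t-\operatorname{av}_i\chi_{t,i}v_{t,i}.$$

Let $V$ be the matrix with columns $v_t$, $t\in k$. From $VV^\top\preceq M_k$ we get $V^\top M_k^{-1}V\preceq I$. Thus

$$\mathbb E\|u_k\|^2_{M_k^{-1}}\le\mathbb E\sum_{t\in k}(1-\chi_{t,i_t})=\mathbb E\sum_{t\in k}\operatorname{av}_i(1-\chi_{t,i}).$$

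For $w_k$, fix $t\in k$ and let $W$ be the sum of the $\xi_s$ with $s\in k$ and $s<t$. We have $\mathbb E_t\xi_t=0$ and $M^{(t)}\succeq M^{(t-1)}\succeq Z_{t-1}$. Since a variance is at most the second moment,

$$\mathbb E_t\|W+\xi_t\|^2_{(M^{(t)})^{-1}}\le\mathbb E_t\|W+\xi_t\|^2_{(M^{(t-1)})^{-1}}\le\|W\|^2_{(M^{(t-1)})^{-1}}+\operatorname{av}_i\chi_{t,i}\omega_{t,i}.$$

Induction within the batch gives $\mathbb E\|w_k\|^2_{M_k^{-1}}\le\mathbb E\sum_{t\in k}\operatorname{av}_i\chi_{t,i}\omega_{t,i}$. Combining the bounds on $u_k$ and $w_k$ with (8) and (9), we obtain

$$\mathbb E\sum_k\|\bar a_k\|^2_{M_k^{-1}}\le2\,\mathbb E\sum_k\|p_k\|^2_{M_k^{-1}}+\frac4b\,\mathbb E\sum_tq_t\le10\Gamma_1+\frac{10\Gamma_2}b.\qquad\square$$

The potential argument is stated in a form that also covers nonlinear models.

**Lemma 3.** *Fix $\bar\theta$ with $\operatorname{rank}J(\bar\theta)\le r$, and let $U_i$ be the range of $J_i(\bar\theta)^\top$. Let $\Omega$ be a closed set. Suppose that, for all $\theta\in\Omega$ with $h(\theta)>\epsilon/2$ and for $e=\theta-\bar\theta$,*

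$$\operatorname{av}_i\|\nabla\ell_i\|^2\le\beta h,\qquad\operatorname{av}_i\operatorname{dist}(\nabla\ell_i,U_i)^2\le\gamma h,\qquad e^\top\bar Fe\le\eta\,h\,\nabla h^\top e. \tag{10}$$

*Let $T'$ be the first $k$ with $s_k\le\epsilon$ or $\theta_k\notin\Omega$. For an integer $\bar k\ge1$, put $\bar T=\min\{T',\bar k\}$ and $\mu=\mathbb E\bar T$. Put $e_k=\theta_k-\bar\theta$ and $\Phi_k=\|e_k\|^2_{M_{k-1}}$. Then*

$$\mathbb E\Phi_{\bar T}+\eta\,\mathbb E\sum_{k<\bar T}\frac{\nabla h(\theta_k)^\top e_k}{s_k}\le\lambda\|e_0\|^2+10\eta^2\nu\log\Big(1+\frac{\beta\mu}{\lambda\epsilon}\Big)+\frac{20\eta^2\gamma\mu}{\lambda\epsilon}. \tag{11}$$

*Proof.* Put $a_{k,i}=\nabla\ell_i(\theta_k)/s_k$ for $k<\bar T$. For $k\ge\bar T$, put $a_{k,i}=0$ and draw unused batches. For $k<\bar T$ we have $s_k>\epsilon$, so $h(\theta_k)>\epsilon/2$ and (10) applies. Since $h(\theta_k)/s_k^2\le1/\epsilon$, the $a_{k,i}$ are bounded, with $A\le\beta\mu/\epsilon$ and $A^\perp\le\gamma\mu/\epsilon$. The steps are bounded as well, so all expectations below are finite.

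For $k<\bar T$, expanding $\Phi_{k+1}=\|e_k-\eta M_k^{-1}\bar a_k\|_{M_k}^2$ gives

$$\Phi_{k+1}=\Phi_k+\operatorname{av}_{i\in\mathcal B_k}(a_{k,i}^\top e_k)^2-2\eta\,\bar a_k^\top e_k+\eta^2\|\bar a_k\|^2_{M_k^{-1}}. \tag{12}$$

The last inequality of (10) implies $\nabla h(\theta_k)^\top e_k\ge0$. As $h(\theta_k)\le s_k$, the two middle terms of (12) have conditional expectation

$$\frac{e_k^\top\bar F(\theta_k)e_k}{s_k^2}-\frac{2\eta\nabla h(\theta_k)^\top e_k}{s_k}\le-\frac{\eta\nabla h(\theta_k)^\top e_k}{s_k}$$

given $\mathcal F_k$. Multiply (12) by the $\mathcal F_k$-measurable indicator of $\{k<\bar T\}$, sum over $k$, take expectations, and apply Lemma 2. □

**Theorem 1.** *Suppose that Assumption 1 holds and $\eta\ge H$. Let $D=\|\theta_0-\theta^*\|$. For every batch size $b$ and all $\lambda,\epsilon>0$, Algorithm 1 has the following properties.*

*(i) For every $\bar k\ge1$,*

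$$\mathbb E\sum_{k<\min\{T,\bar k\}}\frac{h(\theta_k)-h^*}{h(\theta_k)}\le\frac{2\lambda D^2}\eta+20\eta\Big(m+\frac rb\Big)\log\Big(1+\frac{\beta\bar k}{\lambda\epsilon}\Big).$$

*(ii) If $h^*=0$, the algorithm almost surely returns a point with $h(\theta_T)\le\epsilon$, and*

$$\mathbb ET\le\frac{4\lambda D^2}\eta+40\eta\Big(m+\frac rb\Big)\log\Big(1+\frac{40\eta\nu\beta}{\lambda\epsilon}\Big). \tag{13}$$

*Proof.* Lemma 3 applies with $\bar\theta=\theta^*$, $\Omega=\mathbb R^n$ and $\gamma=0$. By convexity and $s_k\le2h(\theta_k)$,

$$\frac{\nabla h(\theta_k)^\top e_k}{s_k}\ge\frac{h(\theta_k)-h^*}{2h(\theta_k)}.$$

Part (i) follows from (11) and $\mu\le\bar k$. If $h^*=0$, then (11) gives

$$\mu\le\frac{2\lambda D^2}\eta+20\eta\nu\log\Big(1+\frac{\beta\mu}{\lambda\epsilon}\Big).$$

Apply Lemma 1(iv) and let $\bar k\to\infty$. □

**Remark 2.** Consider zero-residual least squares under (2). Let $\theta^*$ be the solution nearest to $\theta_0$, and let $\kappa$ be $\max_i\|J_i\|^2$ divided by the smallest positive eigenvalue of $F$. Then $\beta D^2\le4\kappa h(\theta_0)$. With $\eta=2K$, $\lambda=D^{-2}$ and $\epsilon\le h(\theta_0)$, inequality (13) becomes

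$$\mathbb ET=O\Big(K\Big(m+\frac rb\Big)\log\Big(2+\frac{K\nu\kappa\,h(\theta_0)}\epsilon\Big)\Big).$$

Overestimating $D$ changes only the logarithm.

When $h^*>0$, part (i) and Markov's inequality give a sublinear bound. With $\eta=H$ and $\lambda\le H^2/D^2$, and with probability at least $1/2$, some iterate among the first $O(H\nu/\delta)$, up to a logarithm, satisfies $h\le\epsilon$ or $h-h^*\le\delta h$.

For zero-residual least squares, normalizing each example separately removes the need for the estimates $s_k$ and for knowledge of $K$. A different per-example rescaling appears in [9].

**Proposition 2.** *Let Assumption 1(a) hold with the square loss and $h^*=0$. Put $a_{k,i}=\nabla\ell_i(\theta_k)/(\ell_i(\theta_k)+\epsilon)$ and $\theta_{k+1}=\theta_k-2M_k^{-1}\bar a_k$, with $\bar a_k$ and $M_k$ as in Lemma 2. Let $P_k$ be the fraction of all examples with $\ell_i(\theta_k)\ge\epsilon$. Then*

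$$\mathbb E\sum_{k<\bar k}P_k\le\frac{\lambda D^2}2+20\nu\log\Big(1+\frac{\beta\bar k}{4\lambda\epsilon}\Big).$$

*Proof.* Let $z_{k,i}=\ell_i(\theta_k)/(\ell_i(\theta_k)+\epsilon)\in[0,1]$. Then $a_{k,i}^\top e_k=2z_{k,i}$ and $\|a_{k,i}\|^2\le\beta/(4\epsilon)$. In (12) with $\eta=2$, the two middle terms sum to at most $-4\operatorname{av}_{i\in\mathcal B_k}z_{k,i}$. The conditional expectation of this is at most $-2P_k$. Sum over $k$ and apply Lemma 2 with $A^\perp=0$. □

Proposition 2 uses no moment condition. If (3) holds, the Paley–Zygmund inequality gives $P_k\ge1/(4K)$ whenever $h(\theta_k)\ge2\epsilon$, which recovers the factor $K\nu$.

## IV. Local convergence analysis for nonlinear models

For a nonlinear model, the range of $J_i(\theta)^\top$ moves with $\theta$. We therefore discard the accumulated matrix from time to time. As in [3], [22], the regularization is tied to the size of the residual.

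---

**Algorithm 2** A restarted EFIM method.

**Input:** $\theta^0$, $b$, $\eta$, and $S_0\in[h(\theta^0),2h(\theta^0)]$.

For $j=0,1,\dots$, while $S_j>0$: run Algorithm 1 from $\theta^j$ with $s_0=S_j$, $\lambda=S_j^{-7/8}$ and tolerance $S_j^{5/4}$. Call its output $(\theta^{j+1},S_{j+1})$.

---

**Assumption 2.** *The function $h$ is continuous, $\Theta^*=\{\theta:h(\theta)=0\}$, and $\mathcal N$ is the open ball of radius $\rho$ about a point $\theta^\circ\in\Theta^*$.*

*(a) Each $L(y_i,\cdot)$ is nonnegative and twice continuously differentiable, with $0\prec\alpha_1I\preceq\nabla_z^2L\preceq\alpha_2I$. On $\mathcal N$, each $J_i$ is $L_J$-Lipschitz and satisfies $\|J_i\|\le\kappa_J$. On $\Theta^*\cap\mathcal N$, $\operatorname{rank}J\le r$.*

*(b) There is $\tau>0$ such that $h(\theta)\ge\tau^2\operatorname{dist}(\theta,\Theta^*)^2$ on $\mathcal N$.*

*(c) Inequality (3) holds on $\mathcal N$.*

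**Remark 3.** Since $2\alpha_1\ell_i\le\|G_i\|^2\le2\alpha_2\ell_i$, condition (b) is the error bound of [3, Assumption 2(c)]. Solutions need not be isolated, and $J$ need not have full rank. There is no counterpart of the matrix accuracy condition in [3, Assumption 2(d)].

**Remark 4.** Suppose that (a) and (b) hold and that $J(\theta^\circ)$ satisfies (2) with a constant $K_0$. Then (c) holds on a smaller ball with $K=2(\alpha_2/\alpha_1)^2K_0$. Indeed, let $\bar\theta$ be a solution nearest to $\theta$, and put $z_i=f(x_i,\theta)-f(x_i,\bar\theta)$. As $\theta\to\theta^\circ$, we have $z_i=J_i(\theta^\circ)(\theta-\bar\theta)+o(\|\theta-\bar\theta\|)$. By (b), the remainder is $o((\operatorname{av}_i\|z_i\|^2)^{1/2})$. It remains to use $\alpha_1\|z_i\|^2\le2\ell_i\le\alpha_2\|z_i\|^2$.

We first show that one run of Algorithm 1 is short and stays near a solution with high probability.

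**Lemma 4.** *Suppose that Assumption 2 holds and $\eta\ge6K\alpha_2/\alpha_1$. There is $\bar S\in(0,1)$ with the following property. Let $\|\theta_0-\theta^\circ\|\le\rho/2$ and $0<S=s_0\le\bar S$. Run Algorithm 1 with $\lambda=S^{-7/8}$ and $\epsilon=S^{5/4}$. Let $\bar\theta$ be a point of $\Theta^*$ nearest to $\theta_0$, and let $\Omega$ be the closed ball of radius $S^{3/8}$ about $\bar\theta$. Then the time $T'$ of Lemma 3 satisfies*

$$\mathbb ET'\le40\eta\nu\log(1/S),\qquad P(\theta_{T'}\notin\Omega)\le S^{1/9}.$$

*Proof.* Every smallness requirement on $S$ below depends only on $\eta$, $\nu$ and the constants of Assumption 2. By (b), $\|e_0\|^2\le S/\tau^2$. Thus, for small $S$, we have $\theta_0\in\Omega\subset\mathcal N$ and $\lambda\|e_0\|^2\le1$.

We verify (10). Let $\theta\in\Omega$ with $h=h(\theta)>\epsilon/2$. Since $\|G_i\|^2\le2\alpha_2\ell_i$ and $J_i(\bar\theta)^\top G_i\in U_i$, the first two inequalities hold with

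$$\beta=2\alpha_2\kappa_J^2,\qquad\gamma=2\alpha_2L_J^2S^{3/4}.$$

Write $J_i(\theta)e=z_i+\zeta_i$, where $z_i=f(x_i,\theta)-f(x_i,\bar\theta)$ and $\|\zeta_i\|\le L_JS^{3/4}/2$. The function $L(y_i,\cdot)$ attains its minimum value $0$ at $f(x_i,\bar\theta)$. Convexity and $\|z_i\|^2\le2\ell_i/\alpha_1$ therefore give

$$\ell_i\le G_i^\top z_i\le2\sqrt{\alpha_2/\alpha_1}\,\ell_i.$$

Because $2h>S^{5/4}$, for small $S$ we also have

$$\big(\operatorname{av}_i(G_i^\top\zeta_i)^2\big)^{1/2}\le\tfrac12\sqrt{2\alpha_2h}\,L_JS^{3/4}\le\sqrt{\alpha_2}\,L_JS^{1/8}h\le h/8.$$

It follows that $\nabla h^\top e\ge7h/8$. By (c) and Minkowski's inequality,

$$e^\top\bar Fe\le\Big(2\sqrt{K\alpha_2/\alpha_1}+\frac18\Big)^2h^2\le\frac{21}4\,\frac{K\alpha_2}{\alpha_1}\,h^2\le\eta\,h\,\nabla h^\top e.$$

Hence (10) holds.

Each term of the sum in (11) is at least $7/16$. Moreover, $\lambda\epsilon=S^{3/8}$, so $20\eta^2\gamma/(\lambda\epsilon)\le3\eta/16$ for small $S$. Therefore

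$$\mathbb E\Phi_{\bar T}+\frac{\eta\mu}4\le1+10\eta^2\nu\log(1+\beta\mu S^{-3/8}). \tag{14}$$

By Lemma 1(iv), for small $S$,

$$\mu\le\frac8\eta+80\eta\nu\log(1+80\eta\nu\beta S^{-3/8})\le40\eta\nu\log(1/S).$$

Letting $\bar k\to\infty$ proves the first claim.

Substituting this bound into (14) and using Fatou's lemma gives $\mathbb E\Phi_{T'}=O(\log(1/S))$. If $\theta_{T'}\notin\Omega$, then $\Phi_{T'}\ge\lambda S^{3/4}=S^{-1/8}$. By Markov's inequality, this event has probability $O(S^{1/8}\log(1/S))$, which is at most $S^{1/9}$ for small $S$. □

**Theorem 2.** *Suppose that Assumption 2 holds. Fix a batch size $b$, a step size $\eta\ge6K\alpha_2/\alpha_1$, and $\delta\in(0,1)$. If $\theta^0$ is sufficiently close to $\theta^\circ$, there is an event $\mathcal E$ with $P(\mathcal E)\ge1-\delta$ on which the iterates of Algorithm 2 reach or converge to a point of $\Theta^*$. Let $T_\epsilon$ be the total number of inner iterations before $h\le\epsilon$ first holds. Then, for every $\epsilon\in(0,1)$,*

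$$\mathbb E[T_\epsilon1_{\mathcal E}]\le200\,\eta\Big(m+\frac rb\Big)\log\frac1\epsilon. \tag{15}$$

*Proof.* Choose $\hat S\in(0,\bar S]$ so small that $\hat S_j=\hat S^{(5/4)^j}$ satisfies

$$\sum_{j\ge0}\hat S_j^{1/9}\le\delta,\qquad\sum_{j\ge0}2\hat S_j^{3/8}\le\rho/4.$$

Let $\|\theta^0-\theta^\circ\|\le\rho/4$ and $2h(\theta^0)\le\hat S$.

Call run $j$ successful if $\theta_{T'}\in\Omega$ in the notation of Lemma 4. In that case it returns at time $T'$, we have $S_{j+1}\le S_j^{5/4}$, and all its iterates lie within $2S_j^{3/8}$ of $\theta^j$.

If runs $0,\dots,j-1$ are successful, then $S_j\le\hat S_j$ and $\|\theta^j-\theta^\circ\|\le\rho/2$. Unless $S_j=0$, Lemma 4 then applies to run $j$, conditionally on the past. Hence the event $\mathcal E$ that all runs are successful has probability at least $1-\delta$. On $\mathcal E$, the iterates form a finite or Cauchy sequence, and their limit has zero loss.

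Let $E_j$ be the event that runs $0,\dots,j-1$ are successful and $S_j>\epsilon$. Let $T_j'$ be the time $T'$ of run $j$. Then $T_\epsilon1_{\mathcal E}\le\sum_j1_{E_j}T_j'$, so Lemma 4 gives

$$\mathbb E[T_\epsilon1_{\mathcal E}]\le40\eta\nu\,\mathbb E\sum_j1_{E_j}\log(1/S_j).$$

For every realization, the nonzero terms of the last sum are smaller than $\log(1/\epsilon)$ and grow by a factor of at least $5/4$. Their sum is at most $5\log(1/\epsilon)$, which proves (15). □

**Remark 5.** The constants $\tau$, $\kappa_J$ and $L_J$ affect how close $\theta^0$ must be to $\theta^\circ$. They do not appear in (15).

## V. Lower complexity bounds

Call a possibly randomized method a *per-example gradient method* if

$$\theta_k-\theta_0\in\operatorname{span}\{\nabla\ell_i(\theta_j):\ j<k,\ i\in\mathcal B_j\}\quad\text{for all }k.$$

The coefficients are unrestricted and may depend on exact loss values. The span is invariant under any weighted sum of past batch EFIMs plus a multiple of $I$. The class therefore contains Algorithms 1 and 2, and every method preconditioned by a function of such a matrix, with any step sizes and momentum.

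**Theorem 3.** *Let $m\ge1$, $K\ge3$ and $r\ge mK$ be integers, and let $1\le b\le\infty$. There is a linear least-squares problem with $m$ outputs, $h^*=0$ and $\operatorname{rank}J\le r$, satisfying (2), on which every per-example gradient method started at $\theta_0=0$ needs at least*

$$\frac K{25}\Big(m+\frac rb\Big)$$

*iterations in expectation to reach $h<h(\theta_0)/2$. The problem satisfies $\beta D^2/h(\theta_0)\le16r^3$.*

*Proof.* We construct one problem for each term.

*The term $mK$.* We use a variant of Nesterov's chain [23]. Let $n=mK$, $N=K$, and

$$c_1(\theta)=[\theta]_1-1,\qquad c_j(\theta)=\sqrt n\,([\theta]_j-[\theta]_{j-1}),\quad2\le j\le n. \tag{16}$$

Split these residuals into $K$ blocks of $m$, and let $\ell_i$ be half the squared norm of block $i$. The solution is $\theta^*=(1,\dots,1)$, and (2) holds because $N=K$.

If $\theta$ is supported on the first $k$ coordinates, then $c_j(\theta)=0$ for $j>k+1$. Every $\nabla\ell_i(\theta)$ is then supported on the first $k+1$ coordinates. By induction, $[\theta_k]_n=0$ for $k<n$. At such a point,

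$$c_1+n^{-1/2}\sum_{j\ge2}c_j=-1.$$

The Cauchy–Schwarz inequality gives $\|c(\theta_k)\|^2\ge1/2=\|c(0)\|^2/2$. Thus at least $mK$ iterations are needed. Here one can take $\beta=8n$, while $D^2=n$ and $h(0)=1/(2K)$.

*The term $Kr/b$, for $b<\infty$.* Let $n=r$ and $N=2^rK$. Let every vector of $\{\pm1\}^r$ occur three times among the $x_i$, and let the remaining $x_i$ be zero. Put

$$\ell_i(\theta)=\tfrac12\big(x_i^\top(\theta-\theta^*)\big)^2,\qquad\theta^*=(1,0,\dots,0),$$

and let the other $m-1$ outputs and their labels be zero. With $p=3/K$, we have

$$\operatorname{av}_i(x_i^\top d)^2=p\|d\|^2,\qquad\operatorname{av}_i(x_i^\top d)^4\le3p\|d\|^4.$$

Hence (2) holds. Also $\beta=2r$, $D=1$ and $h(0)=p/2$.

Let $\Pi$ be the orthogonal projector onto the span of the $x_i$ drawn in the first $k$ batches. For $j\le k$, the iterate $\theta_j$ lies in this span, so

$$h(\theta_j)/h(0)=\|\theta_j-\theta^*\|^2\ge1-\|\Pi\theta^*\|^2.$$

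The law of the span is invariant under permutations of the coordinates. Therefore

$$\mathbb E\|\Pi\theta^*\|^2=\frac{\mathbb E\operatorname{tr}\Pi}r\le\frac{3kb}{Kr}.$$

Take $k=\lfloor Kr/(12b)\rfloor$. By Markov's inequality, $\|\Pi\theta^*\|^2\le1/2$ with probability at least $1/2$, and then at least $k+1$ iterations are needed. The expected number is at least $Kr/(24b)$.

Choose the problem with the larger bound, and note that $\max\{mK,Kr/(24b)\}\ge K(m+r/b)/25$. □

On these problems, (13) with $\eta=2K$, $\lambda=D^{-2}$ and $\epsilon=h(\theta_0)/4$ gives $O(K\nu\log r)$ expected iterations. The upper and lower bounds thus differ by a factor $O(\log r)$. The first problem has a Jacobian of full row rank, so the factor $K=N$ is unavoidable in the worst case in that regime.

The last result isolates the information that is lost when the per-example gradients are averaged.

**Proposition 3.** *For every $n\ge2$, there is a zero-residual linear least-squares problem with $m=1$, $K=3$ and $r=n$ that has the following two properties for $\theta_0=0$.*

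*(i) Every method with $\theta_k\in\operatorname{span}\{\nabla h(\theta_j):j<k\}$ has $h(\theta_k)\ge h(\theta_0)/2$ for all $k<n$.*

*(ii) For $n\le b\le\infty$ and $\epsilon\in(0,1/2)$, Algorithm 1 with $\eta=6$ and $\lambda=1/n$ satisfies $\mathbb ET=O(\log(n/\epsilon))$.*

*Proof.* Index the data by $\sigma\in\{\pm1\}^n$, and put $\ell_\sigma(\theta)=(\sigma^\top c(\theta))^2/2$ with $c$ from (16). Then $h=\|c\|^2/2$ and $h(0)=1/2$. The support argument in the proof of Theorem 3 gives (i). Inequality (2) holds with $K=3$, and one can take $\beta=8n^2$, while $D^2=n$ and $\nu\le2$. Proposition 1(i) and (13) give (ii). □

## VI. Conclusion

A single EFIM may be singular and far from the FIM. Accumulated with loss-dependent weights, however, the EFIMs remove all but a logarithmic dependence on the conditioning, provided that the kurtosis is bounded. For zero-residual linear least squares, the resulting complexity is $K(m+r/b)$ up to a logarithm. For $K\ge3$ and $r\ge mK$, no per-example gradient method does better in the worst case. The same factor bounds the local linear rate of nonlinear zero-residual models under an error bound.

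These bounds count iterations and gradients, and they do not include the cost of solving with $M_k$. Lemma 2 uses the full matrix, and we do not know whether a Kronecker-factored or low-rank approximation retains the factor $m+r/b$.
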